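# A SHORT PROOF OF GENERIC WELL-POSEDNESS WITH AN INTERIOR MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty subset of a complete metric space $X$ which equals the closure of its interior. Zaslavski proved that a generic continuous function on $X$ which is bounded below on $C$, in the topology of uniform convergence, has a strongly well-posed minimization problem on $C$ whose solution is an interior point of $C$. We give a short proof. One explicit perturbation yields well-posedness and an interior solution together, and the only theorem used is Cantor's intersection theorem.

## 1. Introduction

This note concerns the problem

$$f(x)\to\min,\quad x\in C, \tag{$P_f$}$$

where $(X,\rho)$ is a complete metric space, $C\subset X$ is nonempty and $C=\operatorname{cl}(\operatorname{int}(C))$. Zaslavski [12] showed that for a generic continuous $f$ bounded below on $C$, the problem is strongly well posed and its solution lies in $\operatorname{int}(C)$. Here "generic" means "belonging to a suitable dense $G_\delta$ set".

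The proof in [12] has two independent parts. The first keeps minimizers away from the boundary by gluing two perturbations of $f$ with a Urysohn function. The second obtains well-posedness from a further perturbation and an abstract variational principle (cf. [6]).

Generic well-posedness itself has a long history; see [1, 2, 9] and the survey [5]. The shortest treatment we know is that of Topalova and Zlateva [10, Theorem 3.2], [11, Theorem 2.1]. They show that the functions having a sublevel set of diameter less than $1/n$ form an open set, prove its density by a perturbation depending on $n$, and apply Baire's theorem. Those results do not place the minimizer in the interior.

We borrow these open sets and require in addition that the sublevel set lie in $\operatorname{int}(C)$. The simplification comes from formula (2.1), which clips a cone to the strip between $f$ and $f+\epsilon$. The resulting function belongs to all the open sets at once. We therefore need no separate argument for the boundary, no Urysohn function and no variational principle. Even the density of the intersection is obtained without Baire's theorem or the completeness of the function space.

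Formula (2.1) modifies formula (2.8) of [12], which in general is close to $f$ only on $C$. The idea of turning a prescribed almost minimizer into a minimizer by a small continuous perturbation is also known; see Kenderov and Revalski [8] and, for supinf problems, [4, Lemma 1.1]. The use of diameters of sublevel sets goes back to Furi and Vignoli [3].

We keep the setting of [12]. Write $B(x,r)$ for the closed ball in $X$ with center $x$ and radius $r$. Let $\mathcal M$ consist of the continuous functions $f:X\to\mathbb R$ for which $m(f):=\inf_C f$ is finite. Its metric is

$$d(f,g)=\frac{\tilde d(f,g)}{1+\tilde d(f,g)},\qquad\text{where}\quad \tilde d(f,g)=\sup_{x\in X}|f(x)-g(x)|$$

and $\infty/\infty=1$. Thus $d\le\tilde d$, and for $t>0$ the inequality $\tilde d(f,g)\le t$ is equivalent to $d(f,g)\le t/(1+t)$. For $f\in\mathcal M$ and $t>0$ put

$$S(f,t)=\{x\in C: f(x)\le m(f)+t\}.$$

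These sets are nonempty and closed, and they shrink as $t$ decreases.

The problem $(P_f)$ is called *strongly well posed* if it has exactly one solution $x_f$ and every $\epsilon>0$ admits a $\delta>0$ such that

$$\rho(z,x_f)\le\epsilon\quad\text{and}\quad|g(z)-f(x_f)|\le\epsilon$$

whenever $g\in\mathcal M$, $d(f,g)\le\delta$ and $z\in S(g,\delta)$.

**Theorem 1.1** (Zaslavski [12]). *Let $X$ be a complete metric space and let $C\subset X$ be nonempty with $C=\operatorname{cl}(\operatorname{int}(C))$. There is a dense set $F\subset\mathcal M$, which is a countable intersection of open dense subsets of $(\mathcal M,d)$, such that for every $f\in F$ the problem $(P_f)$ is strongly well posed and $x_f\in\operatorname{int}(C)$.*

The statement in [12] has "$f\in\mathcal M$" in place of "$f\in F$". This is a misprint, as constant functions and the proof given there show.

## 2. Basic lemma

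**Lemma 2.1.** *For every $f\in\mathcal M$ and $\epsilon>0$ there are $g\in\mathcal M$ and $a\in\operatorname{int}(C)$ such that $d(f,g)\le\epsilon$ and $S(g,t)\subset B(a,t)$ for all sufficiently small $t>0$.*

*Proof.* The open set $\{x\in X:f(x)<m(f)+\epsilon\}$ meets $C=\operatorname{cl}(\operatorname{int}(C))$, so it contains a point $a\in\operatorname{int}(C)$. Define

$$g(x)=\min\bigl\{f(x)+\epsilon,\ \max\{f(x),\,f(a)+\rho(x,a)\}\bigr\},\quad x\in X. \tag{2.1}$$

Then $g$ is continuous, $g(a)=f(a)$, and $f\le g\le f+\epsilon$ on $X$. In particular $g\in\mathcal M$ and $d(f,g)\le\epsilon$.

Let $0<t<m(f)+\epsilon-f(a)$ and $x\in S(g,t)$. Since $m(g)\le g(a)=f(a)$,

$$g(x)\le f(a)+t<m(f)+\epsilon\le f(x)+\epsilon .$$

So the minimum in (2.1) is given by its second entry. Hence $f(a)+\rho(x,a)\le g(x)\le f(a)+t$, and $x\in B(a,t)$. ∎

## 3. Auxiliary result

The next estimate is standard; see [11, Lemma 2.2] and [7, Lemma 4].

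**Lemma 3.1.** *If $f,g\in\mathcal M$, $t>0$ and $\tilde d(f,g)\le t$, then $|m(f)-m(g)|\le t$ and $S(g,t)\subset S(f,3t)$.*

*Proof.* Taking infima over $C$ in $f-t\le g\le f+t$ gives the first claim. If $x\in S(g,t)$, then $f(x)\le g(x)+t\le m(g)+2t\le m(f)+3t$. ∎

## 4. Proof of Theorem 1.1

For $n=1,2,\dots$ let $F_n$ be the set of those $f\in\mathcal M$ for which some $t>0$ satisfies

$$S(f,t)\subset\operatorname{int}(C)\quad\text{and}\quad\operatorname{diam}S(f,t)\le 1/n, \tag{4.1}$$

and put $F=\bigcap_n F_n$.

Each $F_n$ is open. Indeed, if (4.1) holds for $(f,t)$, then by Lemma 3.1 it holds for $(g,t/3)$ whenever $\tilde d(f,g)\le t/3$.

The function $g$ of Lemma 2.1 lies in every $F_n$, because for small $t$ the ball $B(a,t)$ is contained in $\operatorname{int}(C)$ and has diameter at most $1/n$. Hence $F$ is dense, and so is each $F_n$.

Now let $f\in F$. As $t\downarrow0$, the nonempty closed sets $S(f,t)$ decrease and their diameters tend to $0$. Since $X$ is complete, Cantor's intersection theorem shows that their intersection is a single point $x_f$. This intersection is the solution set of $(P_f)$, and $x_f\in\operatorname{int}(C)$ by (4.1).

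Given $\epsilon>0$, choose $t\in(0,\epsilon/2]$ with $\operatorname{diam}S(f,3t)\le\epsilon$ and put $\delta=t/(1+t)$. Suppose that $g\in\mathcal M$, $d(f,g)\le\delta$ and $z\in S(g,\delta)$. Then $\tilde d(f,g)\le t$ and $z\in S(g,t)$. By Lemma 3.1, $z$ lies in $S(f,3t)$, as does $x_f$, so $\rho(z,x_f)\le\epsilon$. By the same lemma,

$$|g(z)-f(x_f)|\le|g(z)-m(g)|+|m(g)-m(f)|\le 2t\le\epsilon .$$

Thus $(P_f)$ is strongly well posed. ∎

**Remark 4.1.** The set $F$ is the largest possible. If $(P_f)$ is strongly well posed and $x_f\in\operatorname{int}(C)$, then taking $g=f$ in the definition shows that every ball about $x_f$ contains some $S(f,\delta)$. Hence $f\in F_n$ for all $n$.

## References

[1] M. M. Čoban, P. S. Kenderov and J. P. Revalski, Generic well-posedness of optimization problems in topological spaces, *Mathematika* 36 (1989), 301–324.

[2] R. Deville, G. Godefroy and V. Zizler, A smooth variational principle with applications to Hamilton–Jacobi equations in infinite dimensions, *J. Funct. Anal.* 111 (1993), 197–212.

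[3] M. Furi and A. Vignoli, About well-posed optimization problems for functionals in metric spaces, *J. Optim. Theory Appl.* 5 (1970), 225–229.

[4] D. Gaumont, D. Kamburova and J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289 (2026).

[5] A. Ioffe and R. E. Lucchetti, Generic well-posedness in minimization problems, *Abstr. Appl. Anal.* 2005, no. 4, 343–360.

[6] A. D. Ioffe and A. J. Zaslavski, Variational principles and well-posedness in optimization and calculus of variations, *SIAM J. Control Optim.* 38 (2000), 566–581.

[7] M. Ivanov and N. Zlateva, Perturbation method for variational problems, *J. Convex Anal.* 19 (2012), 1033–1042.

[8] P. S. Kenderov and J. P. Revalski, Dense existence of solutions of perturbed optimization problems and topological games, *C. R. Acad. Bulgare Sci.* 63 (2010), 937–942.

[9] J. P. Revalski, Generic well-posedness in some classes of optimization problems, *Acta Univ. Carolin. Math. Phys.* 28 (1987), no. 2, 117–125.

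[10] H. Topalova and N. Zlateva, Simultaneous perturbed minimization of a convergent sequence of functions, arXiv:2310.19749 (2023).

[11] H. Topalova and N. Zlateva, Generic continuity of the perturbed minima of certain parametric optimization problems, arXiv:2410.09526 (2024).

[12] A. J. Zaslavski, *On a generic existence result for a class of optimization problems*.
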